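\documentclass[12pt,a4paper]{article}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Map}{Map}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\Hom}{Hom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Equivariant Manifold Neural ODEs Need\\Differential Invariants of Unbounded Order}
\author{Claude}
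\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Second-order neural ordinary differential equations (NODEs), built from the differential invariants of a group $G$ acting on a manifold $M$, have been proposed as universal approximators of equivariant diffeomorphisms. We show that no fixed order is universal, even after the maps excluded by homotopy have been discarded. First, for every non-trivial compact Lie group $G$ and every $k$, we construct a closed $G$-manifold and an equivariant diffeomorphism, equivariantly homotopic to the identity, which lies at positive distance from all compositions of equivariant NODEs of order at most $k$. Additional scalar channels do not help, and for $G=\SO(2)$ the action can be taken to be semi-regular. The obstruction is detected using the solution of the Sullivan conjecture. Second, we prove that order $\dim M+4$ always suffices to represent every smooth map in the equivariant homotopy class of the identity exactly. Finally, we show that one tensor channel of rank two removes the dependence on the dimension: the bundle $TM^{\oplus 3}\oplus(TM\otimes TM)$ suffices for every compact $G$ and every closed $M$.
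\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

A neural ODE (NODE) computes its output by following a learnable vector field for a unit of time~\cite{Chen2018}. The construction makes sense on any manifold $M$~\cite{Falorsi2020,Lou2020,Mathieu2020}, and it respects a group $G$ of symmetries if the vector field does~\cite{Kohler2020,Katsman2021}. Since trajectories cannot meet, many maps are out of reach. In Euclidean space this is remedied by augmenting the state with extra coordinates~\cite{Dupont2019,Zhang2020}.

Andersdotter, Persson and Ohlsson~\cite{APO} sought an augmentation which works in the same way for every $M$ and every $G$. They take the tangent bundle as state space and consider the equation
\begin{equation}\label{eq:second-order}
 \ddot u=\psi(t,u,\dot u)\,,\qquad u(0)=p\,,\quad \dot u(0)=0\,,
\end{equation}
with output $u(1)$. Equivariance is obtained by writing the equation in terms of second-order differential invariants of $G$. They state that these models approximate every equivariant diffeomorphism of a connected manifold~\cite[Corollary~4.6]{APO}.

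That statement needs a restriction, because the trajectories form an equivariant homotopy from the identity to the output map. The substantial question is whether anything else goes wrong. Does~\eqref{eq:second-order} approximate every equivariant diffeomorphism which is equivariantly homotopic to the identity? If not, do invariants of order three, or of some other fixed order, suffice? Without symmetry a small fixed order does suffice, since each new derivative adds $\dim M$ dimensions in which to separate trajectories.

We show that for every non-trivial compact group both questions have a negative answer. An equivariant flow preserves stabilisers. When a trajectory starting at an asymmetric point crosses the fixed set of $G$, one of its derivatives must therefore have a non-zero normal component. For a family of such trajectories, this requires normal vector fields without a common zero. We construct manifolds on which a diffeomorphism can be deformed to the identity only by crossing the fixed set where the normal bundle is too twisted to carry such fields.

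\subsection{Summary of results}

After some preliminaries in \S\ref{sec:prelim}, we define equivariant NODEs of arbitrary order, and on arbitrary vector bundles, in \S\ref{sec:framework}. From order three onwards we characterise the representable maps in terms of equivariant isotopies (Theorem~\ref{thm:criterion}).

Our main result, Theorem~\ref{thm:main}, is proved in \S\ref{sec:failure}. It applies to autonomous and time-dependent vector fields, to learned initial conditions and to compositions of any depth. Corollary~\ref{cor:semiregular} places the counterexamples within the standing assumptions of~\cite{APO}. In \S\ref{sec:universality} we give augmentations which are universal (Theorem~\ref{thm:universal}).

Call a class of models \emph{universal} on $M$ if it uniformly approximates every equivariant diffeomorphism which is equivariantly homotopic to the identity. For compact groups and closed connected manifolds, we establish the following.

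\begin{itemize}
\item A group $G$ admits an order which is universal on all $G$-manifolds if and only if $G$ is trivial. If $G$ is non-trivial, no fixed number of tangent vector channels is universal, however many scalar channels are added.
\item Order $\dim M+4$ is always universal. Order five is universal if all orbits have the same type, whereas no fixed order is universal under the weaker assumption that all orbits have the same dimension.
\item Three vector channels and one rank-two tensor channel are universal for every $G$ and $M$.
\end{itemize}

\subsection{Related work}

\paragraph{Universality of neural ODEs}
Augmented NODEs on $\R^n$ were introduced in~\cite{Dupont2019} and proved universal in~\cite{Zhang2020}. Equivariant finite flows on $\R^n$ are treated in~\cite{Bose2021}. Approximation on manifolds is related to controllability in~\cite{Elamvazhuthi2023}, and obstructions specific to autonomous flows are studied in~\cite{Liu2026}. The model and the question considered here come from~\cite{APO}. Its authors have since introduced NODEs with features in associated bundles over homogeneous spaces~\cite{APO2026}.

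\paragraph{Stabilisers and feature types}
Equivariant layers can enlarge the stabiliser of their input, and features of low degree can force them to do so~\cite{Cen2024}. The closest work in this direction is that of Lin et al.~\cite{Lin2026}, on maps from a $G$-manifold to a linear representation. They show that, if the representation contains the required orbit types, a multiplicity exceeding the dimension of the manifold allows stabilisers to be preserved, and that too small a multiplicity can prevent this. Our dimension count in \S\ref{sec:universality} is of the same kind, and goes back to equivariant embedding theory~\cite{Wasserman1969}. Our negative result has a different source. The initial map and the target are both diffeomorphisms, so both preserve stabilisers, and the obstruction lies in the passage from one to the other.

\paragraph{Isovariant topology}
Equivariant maps which preserve stabilisers are called isovariant. Theorems of Browder--Straus type compare equivariant and isovariant homotopy when fixed sets have less than about half the ambient dimension~\cite{Schultz2006,Kirstein2025}. Our examples lie outside that range. They show that the difference between the two notions can survive the addition of any prescribed number of copies of the tangent bundle to the target.

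\paragraph{The Sullivan conjecture}
We use the theorem of Miller~\cite{Miller1984} and its extension by Carlsson and Lannes~\cite{Carlsson1991,Lannes1992}. Lemma~\ref{lem:zabrodsky} combines Zabrodsky's lemma (see~\cite{Miller1984}) with a special case of the theory of nullification of loop spaces~\cite{Farjoun1996}. The idea that passing to a homotopy fibre can be invisible to finite complexes appears in work of Neisendorfer~\cite{Neisendorfer1995}. We are not aware of an earlier application of these results to neural networks.

\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Compact group actions}

Throughout, $G$ is a compact Lie group, possibly finite, acting smoothly on a closed connected manifold $M$ of dimension $n\geq1$. We write $G_p$ for the stabiliser of $p$ and $M^H$ for the fixed set of a subgroup $H$. A point is \emph{free} if its stabiliser is trivial. The action is \emph{semi-regular} if all orbits have the same dimension, and it has a \emph{single orbit type} if all stabilisers are conjugate. We fix an auxiliary invariant metric, with distance $d$ and connection $\nabla$.

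We use the following standard facts~\cite[Chapter~VI]{Bredon1972}. Every orbit has an invariant tubular neighbourhood (the slice theorem). The components of $M^H$ are closed submanifolds, with tangent spaces $(T_pM)^H$. The manifold $M$ embeds equivariantly in a representation of $G$. Continuous equivariant maps and homotopies can be approximated by smooth ones. We also use that a compact Lie group has only countably many conjugacy classes of closed subgroups.

\subsection{Maps out of infinite projective space}

Let $B=\RP^\infty$. We call a space $L$ \emph{null} if the inclusion of the constant maps $L\to\Map(B,L)$ is a weak equivalence. If $L$ is null, then so is $\Map(X,L)$ for every CW complex $X$. Homotopy fibres of maps between null spaces are null.

\begin{theorem}[Miller~\cite{Miller1984}]\label{thm:miller}
Every finite-dimensional CW complex is null.
\end{theorem}

For a space $Q$ with an action of a finite group $\Gamma$, let $Q^{h\Gamma}$ be the space of $\Gamma$-maps $E\Gamma\to Q$. Let $Q\to Q^\wedge_2$ denote the Bousfield--Kan $2$-completion~\cite{BK1972}. It is functorial, and it is a weak equivalence when $Q$ is the classifying space of a finite $2$-group.

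\begin{theorem}[Carlsson~\cite{Carlsson1991}, Lannes~\cite{Lannes1992}]\label{thm:sullivan}
If $\Gamma$ is a finite $2$-group and $Q$ is a finite $\Gamma$-CW complex, then the natural map $(Q^\Gamma)^\wedge_2\to(Q^\wedge_2)^{h\Gamma}$ is a weak equivalence.
\end{theorem}

We write $\Sec(X;\mathcal L)$ for the space of sections of a fibration $\mathcal L$ over $X$, where all base spaces have CW type and pull-backs are left implicit. Section spaces are homotopy limits. Thus a fibrewise weak equivalence induces a weak equivalence of section spaces, and sections can be computed in two stages: for a fibration $q:X'\to X$ and a fibration $\mathcal L$ over $X'$,
\begin{equation}\label{eq:fubini}
 \Sec(X';\mathcal L)\simeq\Sec(X;q_*\mathcal L)\,,
\end{equation}
where $q_*\mathcal L$ is a fibration with fibre $\Sec(q^{-1}(x);\mathcal L)$ over $x$.

\section{Geometric framework}\label{sec:framework}

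\subsection{Augmented NODEs of arbitrary order}

\begin{definition}[Augmented equivariant NODE]\label{dfn:node}
Let $\pi:E\to M$ be a $G$-vector bundle, $\phi_t$ a smooth time-dependent equivariant vector field on $E$, and $U_0:M\to E$ a smooth equivariant section. Suppose that the solutions of
\begin{equation*}
 \partial_tU_t(p)=\phi_t(U_t(p))
\end{equation*}
exist for $t\in[0,1]$. The map $h=\pi\circ U_1$ is a \emph{$G$-equivariant NODE on $E$}. It \emph{starts at rest} if $U_0$ is the zero section. If $E=TM^{\oplus r}\oplus\R^{r'}$, with trivial action on $\R^{r'}$, we say that $h$ has $r$ \emph{vector channels} and $r'$ \emph{scalar channels}.
\end{definition}

\begin{definition}[NODE of order $k$]
An equivariant NODE \emph{of order $k$} is one defined by an equivariant equation
\begin{equation}\label{eq:order-k}
 \nabla_t^{k-1}\dot u=\psi\bigl(t,u,\dot u,\ldots,\nabla_t^{k-2}\dot u\bigr)\,,
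\end{equation}
regarded as a first-order equation for the state $(u,\dot u,\ldots,\nabla_t^{k-2}\dot u)\in TM^{\oplus(k-1)}$.
\end{definition}

The connection serves only to identify $(k-1)$-jets of curves with $TM^{\oplus(k-1)}$. Where the prolonged action is semi-regular, the equations~\eqref{eq:order-k} are locally the explicit equations expressible in differential invariants of order at most $k$~\cite{Olver1993}. The augmented models of~\cite{APO} have $k=2$.

\subsection{Two necessary conditions}

\begin{proposition}\label{prop:homotopy}
A uniform limit of compositions of equivariant NODEs is equivariantly homotopic to the identity.
\end{proposition}
\begin{proof}
For a single NODE, $\pi\circ U_t$ is such a homotopy, and the property passes to compositions. Two sufficiently close equivariant maps are equivariantly homotopic along shortest geodesics.
\end{proof}

\begin{example}
Let $\SO(2)$ rotate the first factor of the torus $S^1\times S^1$. The reflection of the second factor is equivariant and has degree $-1$, so it cannot be approximated. Hence~\cite[Corollaries~4.2 and~4.6]{APO} do not hold as stated. The argument given there chooses a path from $p$ to $h(p)$ for each $p$, and this choice cannot always be made continuously.
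\end{example}

The second condition expresses that flows preserve stabilisers. We identify $M$ with the zero section and put
\begin{equation*}
 E_r^*=TM^{\oplus r}\setminus\bigl(TM^{\oplus r}\bigr)^G\,.
\end{equation*}

\begin{lemma}\label{lem:isotropy}
Let $H\leq G$ be a closed subgroup. Let $h'$ be a composition of $H$-equivariant NODEs, each with at most $r$ vector channels and any number of scalar channels. If $\iota:X\to M$ is continuous and $h'\circ\iota$ avoids $M^H$, then $\iota$ and $h'\circ\iota$ are homotopic as maps into $E_r^*$.
\end{lemma}
\begin{proof}
Each factor of $h'$ maps $M^H$ into itself, so $\iota(X)$ and all its intermediate images avoid $M^H$. It therefore suffices to treat one NODE. The maps $U_t$ are injective and $H$-equivariant, so no point $U_t(\iota(x))$ is fixed by $H$. Deleting the scalar channels and appending zero vectors does not change stabilisers. We obtain a homotopy in $E_r^*$ from a lift of $\iota$ to a lift of $h'\circ\iota$. Both lifts lie over $M\setminus M^H$, so they can be scaled to the zero section within $E_r^*$.
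\end{proof}

\subsection{Higher-order equations and isotopies}

In~\eqref{eq:order-k} each vector channel is constrained to be the derivative of the previous one. We now show that from order three onwards this constraint costs nothing. The proof uses fast oscillations, as in convex integration~\cite{Gromov1986}.

\begin{theorem}\label{thm:criterion}
Let $E\to M$ be a $G$-vector bundle and $h:M\to M$ a smooth equivariant map. The following are equivalent:
\begin{itemize}
\item[(i)] $h$ is an equivariant NODE on $E$ starting at rest,
\item[(ii)] there is a smooth family of equivariant embeddings $U_t:M\to E$ such that $U_0$ is the zero section and $\pi\circ U_1=h$.
\end{itemize}
If $E=TM^{\oplus r}$ with $r\geq2$, they are also equivalent to
\begin{itemize}
\item[(iii)] $h$ is an equivariant NODE of order $r+1$ starting at rest.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii). Assume (ii). The map $(t,p)\mapsto(t,U_t(p))$ embeds $[0,1]\times M$ in $\R\times E$. Extending $\partial_tU_t$ from its image and averaging over $G$ gives a vector field which proves (i).

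To prove (iii) we need a periodic curve $\varphi:\R\to\R^r$ whose derivatives $\varphi',\ldots,\varphi^{(r)}$ are everywhere linearly independent. For $r=2m$, the curve $c(\theta)=(e^{i\theta},\ldots,e^{im\theta})$ has this property by the Vandermonde determinant. For $r=2m+1$, the helix $(\theta,c(\theta))$ has independent derivatives, and we bend its axis into a large circle. Let $Je_2=e_1$, $Je_1=-e_2$ and $Je_j=0$ for $j>2$, and put
\begin{equation*}
 \varphi(\theta)=e^{\theta J/b}\bigl(be_2+(0,c(\theta))\bigr)\,,\qquad b\in\mathbb N\,.
\end{equation*}
For $j\geq1$, the vector $e^{-\theta J/b}\varphi^{(j)}$ differs from the $j$th derivative of the helix by $O(1/b)$, so any large $b$ will do. After a translation and a linear reparametrisation, $\varphi$ has period one and $\varphi(0)=0$.

Write $U_t=(h_t,\sigma_1,\ldots,\sigma_r)$ with $\sigma_i(p,t)\in T_{h_t(p)}M$, and reparametrise so that $U_t=U_0$ for small $t$. For a large integer $N$, define
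\begin{equation*}
 u_p(t)=\exp_{h_t(p)}\Bigl(N^{-1/2}\sum_{i=1}^r\varphi_i(Nt)\,\sigma_i(p,t)\Bigr)\,.
\end{equation*}
These curves depend equivariantly on $p$, equal $p$ for small $t$, and end at $h(p)$. In local coordinates the chain rule gives
\begin{equation*}
 \partial_t^ju_p=N^{j-1/2}\sum_i\varphi_i^{(j)}(Nt)\,\sigma_i+O(N^{j-1})\,,\qquad 1\leq j\leq r\,.
\end{equation*}
The same formula holds for $\nabla_t^{j-1}\dot u_p$, because each additional term contains at least two derivatives of $u_p$, with orders summing to $j$. The estimates remain valid after differentiation in $p$. Hence the map
\begin{equation*}
 p\mapsto\bigl(u_p,\,N^{-1/2}\dot u_p,\ldots,N^{1/2-r}\nabla_t^{r-1}\dot u_p\bigr)(t)
\end{equation*}
is within $O(N^{-1/2})$ of $A(Nt)\circ U_t$ in the $C^1$ topology, uniformly in $t$. Here $A(\theta)$ is the automorphism of $TM^{\oplus r}$ given by the matrix $(\varphi_i^{(j)}(\theta))$.

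The maps $A(\theta)\circ U_t$ form a compact family of embeddings, and embeddings are $C^1$-open. For large $N$, the state of $u_p$ at time $t$ therefore defines an embedding of $M$ for every $t$. We can then extend $\nabla_t^r\dot u_p$ from the set of times and states which occur, and average over $G$. This gives an equivariant $\psi$ for which the curves $u_p$ solve~\eqref{eq:order-k}.
\end{proof}

\section{Failure of universality at every order}\label{sec:failure}

\begin{theorem}\label{thm:main}
Let $G$ be a non-trivial compact Lie group and let $r\geq1$. There exist a closed connected $G$-manifold $M$, an equivariant diffeomorphism $h:M\to M$ and $\varepsilon>0$ with the following properties.
\begin{itemize}
\item[(i)] $h$ is $G$-equivariantly homotopic to the identity.
\item[(ii)] Let $H\leq G$ be any non-trivial closed subgroup. Let $h'$ be any finite composition of $H$-equivariant NODEs, each with at most $r$ vector channels and any number of scalar channels. Then $\sup_pd(h(p),h'(p))\geq\varepsilon$.
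\end{itemize}
In particular, $h$ cannot be approximated by equivariant NODEs of order at most $r+1$.
\end{theorem}

The manifold $M$ will map to a plane with three marked points, and $h$ will braid these points. Over each marked point, $M$ narrows to a small neighbourhood of the fixed set. A homotopy can pass through these openings and undo the braid. A trajectory cannot, because of the way the normal bundle of the fixed set twists over an auxiliary manifold $K$. We construct $K$ in \S\ref{sec:K} and \S\ref{sec:braid}, and $M$ in \S\ref{sec:M}, and complete the proof in \S\ref{sec:proof}.

\subsection{Fibrations without sections}\label{sec:K}

Let $T=B\wedge B=(B\times B)/(B\vee B)$, and let $\mathcal K$ be the homotopy fibre of the quotient map $B\times B\to T$.

\begin{lemma}\label{lem:zabrodsky}
Let $\mathcal L$ be a fibration over $B\times B$ with null fibre $L$. If $\mathcal L$ has a section over $\mathcal K$, then it has a section over $B\times B$.
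\end{lemma}
\begin{proof}
Let $\mathcal N$ be any fibration over $T$ whose fibre $N$ at the base point is null. We claim that evaluation $\Sec(T;\mathcal N)\to N$ is a weak equivalence.

Each slice $\{x\}\times B\to T$ is null-homotopic, so $\mathcal N$ is trivial over it up to fibre homotopy. Since $N$ is null, evaluation at $(x,*)$ is a weak equivalence from the sections over the slice to the fibre. By~\eqref{eq:fubini},
\begin{equation*}
 \Sec(B\times B;\mathcal N)\simeq\Sec(B\times\{*\};\mathcal N)=\Map(B,N)\simeq N\,.
\end{equation*}
Likewise $\Sec(B\vee B;\mathcal N)=\Map(B\vee B,N)\simeq N$. Both equivalences are evaluation at the base point, so restriction from $B\times B$ to $B\vee B$ is a weak equivalence. As $T$ is the homotopy pushout of $B\times B\leftarrow B\vee B\to *$, the map $\Sec(T;\mathcal N)\to N$ is a homotopy pull-back of this restriction. This proves the claim.

Now let $q:PT\to T$ be the path fibration, and take $\mathcal N=q_*(PT\times L)$. Its fibre $\Map(\Omega T,L)$ is null, and its space of sections is $\Map(PT,L)\simeq L$. By the claim, the inclusion of constants $L\to\Map(\Omega T,L)$ is a weak equivalence.

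Finally, $q':\mathcal K\to B\times B$ is a fibration with fibre $\Omega T$. Thus $\mathcal L\to q'_*q'^*\mathcal L$ is a fibrewise weak equivalence, and~\eqref{eq:fubini} gives $\Sec(B\times B;\mathcal L)\simeq\Sec(\mathcal K;\mathcal L)$.
\end{proof}

The space $\mathcal K$ is infinite-dimensional. A compactness argument replaces it by a manifold.

\begin{lemma}\label{lem:finite}
Let $\mathcal L$ be a fibration over $B\times B$ without a section. Assume that its fibre $L$ is null and simply connected, with finitely generated homotopy groups. Then there are a closed connected manifold $K$, a finite-dimensional projective space $P\subset B$ and a smooth map $f:K\to P\times P$, such that $f^*\mathcal L$ has no section and the composite $K\to P\times P\to P\wedge P$ is null-homotopic.
\end{lemma}
\begin{proof}
The space $T$ is simply connected with finite reduced homology groups, so its homotopy groups are finite. Hence $\mathcal K$ is connected with finite homotopy groups, and it has a CW model with finite skeleta $\mathcal K_j$~\cite{Wall1965}. For $j\geq1$ the groups $H^j(\mathcal K;\pi_jL)$, with local coefficients, are finitely generated. They vanish rationally, since $\mathcal K$ has a rationally acyclic finite universal cover. They are therefore finite.

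Let $\mathcal S_j$ be the set of homotopy classes of those sections over $\mathcal K_j$ which extend over $\mathcal K_{j+1}$. The set $\mathcal S_0$ is a point. Two elements of $\mathcal S_j$ with the same image in $\mathcal S_{j-1}$ have representatives which agree on $\mathcal K_{j-1}$. Their difference cochain is a cocycle, because both extend, and the two sections are homotopic if it is a coboundary. Thus each fibre of $\mathcal S_j\to\mathcal S_{j-1}$ has at most $|H^j(\mathcal K;\pi_jL)|$ elements, and all $\mathcal S_j$ are finite.

If all $\mathcal S_j$ were non-empty, their inverse limit would be non-empty. Homotopy extension would then give a section over $\mathcal K$, contrary to Lemma~\ref{lem:zabrodsky}. So there is no section over some finite connected complex $\mathcal K_j$.

Replace $\mathcal K_j$ by a homotopy equivalent compact smooth manifold with boundary, and let $K$ be its double. Define $f$ by folding $K$ onto one half and mapping to $B\times B$. There is no section over that half, and hence none over $K$. The map $f$ factors through $\mathcal K$, so it becomes null-homotopic in $T$. By compactness, $f$ and this null-homotopy lie in $P\times P$ and $P\wedge P$ for some $P$. A small homotopy makes $f$ smooth.
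\end{proof}

Let $\alpha$ and $\beta$ be the tautological line bundles of the two factors of $B\times B$, and let $\xi=\alpha\oplus\beta$. We regard $B\times B$ as the classifying space of $\Gamma=\Z/2\times\Z/2$. Then $\xi$ is the flat bundle associated with the representation $V=\R^2$, on which $\Gamma$ changes the signs of the coordinates.

\begin{example}\label{ex:sphere}
The sphere bundle of $\xi^{\oplus m}$ has no section, since $w_2(\xi)^m\neq0$. For each $m\geq2$, Lemma~\ref{lem:finite} gives a map $f$ such that any $m$ sections of the plane bundle $f^*\xi$ have a common zero. Nevertheless $w_2(f^*\xi)=0$, because $w_2(\xi)$ is pulled back from $T$. The obstruction thus persists after the class which detected it has been killed.
\end{example}

\subsection{A braid}\label{sec:braid}

Put $y_j=10j\in\C$ for $j=1,2,3$. Let $D_j$ be the closed disc of radius $3$ about $y_j$, let $D$ be the closed disc of radius $100$ about $0$, and let $\Sigma$ be $D$ with the interiors of the $D_j$ removed. In the interior of $\Sigma$, choose a round circle $a$ enclosing exactly $D_1$ and $D_2$, and a round circle $b$ enclosing exactly $D_2$ and $D_3$. With $T_a$ and $T_b$ the Dehn twists about them, define
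\begin{equation*}
 \tau=T_a^{-1}T_b^{-1}T_aT_b\,.
\end{equation*}
This is a diffeomorphism of $\C$ supported in the interior of $\Sigma$. Let $c_0:S^1\to\Sigma$ parametrise $b$, and let $c_1=\tau\circ c_0$.

\begin{lemma}\label{lem:braid}
\begin{itemize}
\item[(i)] The loops $c_0$ and $c_1$ are not freely homotopic in $\C\setminus\{y_1,y_2,y_3\}$.
\item[(ii)] Let $z_1,z_2,z_3$ be distinct points of a sphere $S$, and let
\begin{equation*}
 X=(\C\times S)\setminus\{(y_1,z_1),(y_2,z_2),(y_3,z_3)\}\,.
\end{equation*}
Then $\tau\times\id:\Sigma\times S\to X$ is homotopic to the inclusion, relative to $\partial\Sigma\times S$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Geometric intersection numbers of essential simple closed curves satisfy $i(T_c(c'),c')=i(c,c')^2$~\cite[Proposition~3.2]{FM2012}. Since $i(a,b)=2$, the curve $b'=T_a(b)$ has $i(b',b)=4$, and hence $i(T_b(b'),b')=16$. If $\tau(b)$ were homotopic to $b$, then $T_b$ would fix the class of $b'$, and this number would be zero.

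(ii) Let $\theta$ be any diffeomorphism supported in the interior of $\Sigma$. The function $(\theta(w)-y_j)/(w-y_j)$, given the value $1$ at $y_j$, is continuous and nowhere zero on $\C$. It has a unique continuous logarithm $\ell_j^\theta$ which vanishes outside $D$, and this logarithm is constant on each $D_i$. We have $\ell_j^{\theta\theta'}=\ell_j^\theta\circ\theta'+\ell_j^{\theta'}$, so these constants are additive in $\theta$. As $\tau$ is a commutator, $\ell_j^\tau$ vanishes on $\partial\Sigma$.

Choose a partition of unity $\lambda_1,\lambda_2,\lambda_3$ on $S$ with $\lambda_j(z_j)=1$, and put
\begin{equation*}
 \tau_t(w,z)=\Bigl(\,\sum_{j=1}^3\lambda_j(z)\bigl[y_j+(w-y_j)e^{t\ell_j^\tau(w)}\bigr],\;z\Bigr)\,.
\end{equation*}
This is a homotopy from the inclusion to $\tau\times\id$, stationary on $\partial\Sigma\times S$. At $z=z_j$ only the $j$th term contributes, and it is different from $y_j$. So the homotopy stays in $X$.
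\end{proof}

Given $f:K\to P\times P$ and $m\geq2$, consider the bundle over $K$
\begin{equation*}
 Q_K=\bigl\{(x,w,\eta)\,:\,x\in K,\ w\in\C,\ \eta\in\xi_{f(x)}^{\oplus m},\ (w,\eta)\neq(y_j,0)\text{ for all }j\bigr\}\,.
\end{equation*}
Its fibres are simply connected, so $c_0$ and $c_1$ are homotopic in each of them. The next result says that these homotopies need not fit together.

\begin{proposition}\label{prop:K}
For every $m\geq2$ there are a closed connected manifold $K$ and a smooth map $f:K\to P\times P$, null-homotopic in $P\wedge P$, such that the maps
\begin{equation*}
 \bar c_i:K\times S^1\to Q_K\,,\qquad \bar c_i(x,\theta)=(x,c_i(\theta),0)\,,\qquad i=0,1\,,
\end{equation*}
are not homotopic.
\end{proposition}
\begin{proof}
Let $Q$ be the complement of the three points $(y_j,0)$ in $\C\oplus V^{\oplus m}$, where $\Gamma$ acts trivially on $\C$. It is $\Gamma$-homotopy equivalent to a finite $\Gamma$-CW complex, it is $2m$-connected, and $Q^\Gamma=\C\setminus\{y_1,y_2,y_3\}$.

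Let $L$ be the $\Gamma$-space of maps $S^1\times[0,1]\to Q$ which restrict to $c_0$ and $c_1$ at the two ends. It is null by Theorem~\ref{thm:miller}. The cylinder is obtained from its boundary by attaching one $1$-cell and one $2$-cell, so there is a fibre sequence $\Omega^2Q\to L\to\Omega Q$. Hence $L$ is simply connected with finitely generated homotopy groups. Let $\mathcal L=E\Gamma\times_\Gamma L$.

Suppose that $\mathcal L$ has a section over $B\times B$. This is a $\Gamma$-map $E\Gamma\to L$, or equivalently a free homotopy from $c_0$ to $c_1$ in $Q^{h\Gamma}$. By Theorem~\ref{thm:sullivan}, the two loops are then freely homotopic in $(Q^\Gamma)^\wedge_2$. Every map from $Q^\Gamma$ to the classifying space of a finite $2$-group factors up to homotopy through this completion. So $c_0$ and $c_1$ are conjugate in every finite $2$-group quotient of the free group $\pi_1(Q^\Gamma)$. Elements of a free group with this property are conjugate~\cite[Proposition~I.4.8]{LS1977}, which contradicts Lemma~\ref{lem:braid}(i).

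Lemma~\ref{lem:finite} now provides $K$ and $f$ such that $f^*\mathcal L$ has no section. Suppose that there is a homotopy from $\bar c_0$ to $\bar c_1$. For each $(x,\theta)$, its projection is a path in $K$ starting at $x$. Transport the component $\eta$ back along this path with the flat connection. Transport is a linear isomorphism, so the result is a homotopy in $Q_K$ from $\bar c_0$ to $\bar c_1$ which preserves $x$. This is a section of $f^*\mathcal L$, a contradiction.
\end{proof}

\subsection{The manifold}\label{sec:M}

Choose a representation $R\neq0$ of $G$ which has a free point and satisfies $R^G=0$. For instance, take $R=R_0^{\oplus\dim R_0}$ with $R_0$ faithful and without trivial summands. Apply Proposition~\ref{prop:K} with
\begin{equation*}
 m=(r+1)\dim R\,,
\end{equation*}
and fix the resulting $K$, $P$ and $f$. We first realise $\xi\otimes R$ as the normal bundle of a fixed set, in a $G$-manifold where $f$ can be contracted.

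\begin{lemma}\label{lem:W}
There is a non-compact $G$-manifold $W$ with $P\times P\subset W^G$, such that the normal bundle of $W^G$ restricts to $\xi\otimes R$ on $P\times P$, and $f:K\to W$ is non-equivariantly homotopic to the constant map at a free point $v_0$.
\end{lemma}
\begin{proof}
Embed the total space of $\alpha\otimes R\to P$ in some $\R^{N}$, ignoring the action. The normal bundle of the embedding is pulled back from a bundle $\omega$ over $P$. Let $A$ be the total space of $(\alpha\otimes R)\oplus\omega$, with $G$ acting on $R$ only. Then $A$ is a connected $G$-manifold which is non-equivariantly diffeomorphic to an open subset of $\R^N$.

Let $O\cong G\times\R^{N'}$ be a tube around a free orbit of $A$, and let $o=(1,0)\in O$. The map $(a,g,e)\mapsto(g,g^{-1}a,e)$ identifies $A\times O$ with an invariant open subset of $A'=G\times\R^N\times\R^{N'}$, where $G$ acts on the first factor only. We identify $O\times A$ with an open subset of $A'$ in the same way. Let $W$ be the space over $\R$ whose fibre at $z$ is given by
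\begin{equation*}
\begin{array}{c|c|c|c|c}
 z<-2 & -2\leq z\leq-1 & -1<z<1 & 1\leq z\leq2 & 2<z\\ \hline
 A' & A\times O & A\times A & O\times A & A'
\end{array}
\end{equation*}
The parts over $(-\infty,-1)$ and $(1,\infty)$ are open subsets of $A'\times\R$, and the part over $(-2,2)$ is an open subset of $A\times A\times\R$. They glue to a smooth $G$-manifold, which is Hausdorff because $z$ is continuous. The submanifold $P\times P\subset A\times A\times\{0\}$ is fixed, and the normal bundle of $W^G$ along it is $(\alpha\oplus\beta)\otimes R$.

The inclusion of $P\times\{*\}$ is homotopic in $A\times A$ to that of $P\times\{o\}$. The latter can be moved to the level $z=-3$, where it lies in the contractible set $\{1\}\times\R^{N+N'}$. The same applies to $\{*\}\times P$ at $z=3$. Hence $P\vee P\to W$ is null-homotopic, and $P\times P\to W$ factors up to homotopy through $P\wedge P$. It follows that $f$ is null-homotopic in $W$. We take $v_0=(o,o,0)$, which lies in the same component.
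\end{proof}

Let $\gamma:K\times[0,1]\to W$ be a homotopy from $f$ to $v_0$, and define
\begin{equation*}
 \Psi(x,w)=\gamma\bigl(x,\min\{1,|w-y_1|,|w-y_2|,|w-y_3|\}\bigr)\,,\qquad(x,w)\in K\times D\,.
\end{equation*}
Give $W$ an invariant metric. Choose $\delta>0$ so that, for every $x\in K$, the map $\exp_{f(x)}$ embeds the closed ball of radius $2\delta$ with image avoiding $v_0$. Let $\mathcal B_x$ be the image of the open ball of radius $\delta$. The set
\begin{equation*}
 \mathcal O=\bigcup_{j=1}^3\bigl\{(x,w,v)\,:\,|w-y_j|<2,\text{ and }v\in\mathcal B_x\text{ if }w=y_j\bigr\}
\end{equation*}
is open and invariant in $K\times\C\times W$, where $G$ acts on $W$ only.

Identify a tube around the orbit of $v_0$ with $G\times\R^l$, so that $v_0=(1,0)$. Note that $l\geq1$. We choose three smooth, non-negative, compactly supported functions.
\begin{itemize}
\item An invariant function $\chi_0$ on $W$, such that $\chi_0(g,e)=1-|e|^2$ at the points of the tube with $|e|^2\leq\frac12$, and $\chi_0\leq\frac12$ elsewhere.
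\item A function $\zeta$ on $\C$ which vanishes near the $y_j$, and equals $1$ at all points of $D$ at distance at least $1$ from every $y_j$.
\item An invariant function $\chi_1$ supported in $\mathcal O$, which equals $1$ at all points $(x,w,\Psi(x,w))$ with $|w-y_j|\leq1$ for some $j$. These points form a compact subset of $\mathcal O$, since $\Psi(x,y_j)=f(x)$.
\end{itemize}
Put $\chi(x,w,v)=\zeta(w)\chi_0(v)+\chi_1(x,w,v)$, and let $\kappa\in(\frac12,1)$ be a regular value of $\chi$. Then
\begin{equation*}
 \widehat M=\bigl\{(x,w,v,s)\in K\times\C\times W\times\R\,:\,\chi(x,w,v)=\kappa+s^2\bigr\}
\end{equation*}
is a closed smooth $G$-manifold. It has the following properties.

\begin{itemize}
\item[(M1)] For $w\in\Sigma$ we have $\chi=\chi_0(v)$. The part of $\widehat M$ over $\Sigma$ is therefore $K\times\Sigma\times G\times S$, where $S$ is the sphere $\{(e,s):|e|^2+s^2=1-\kappa\}$.
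\item[(M2)] If $(x,y_j,v,s)\in\widehat M$, then $\chi_1(x,y_j,v)>0$, and so $v\in\mathcal B_x$.
\item[(M3)] Let $z_0=(0,\sqrt{1-\kappa})\in S$ and $X_0=(\Sigma\times S)\cup(D\times\{z_0\})$. The inclusion of $K\times\Sigma\times\{1\}\times S$ extends to a continuous map $\Theta:K\times X_0\to\widehat M$. Indeed, $\chi\geq1$ on the graph of $\Psi$, so we can set
\begin{equation*}
 \Theta(x,w,z_0)=\Bigl(x,w,\Psi(x,w),\sqrt{\chi(x,w,\Psi(x,w))-\kappa}\,\Bigr)\,.
\end{equation*}
\end{itemize}

The image of $\Theta$ is connected and contains the fixed points $\Theta(x,y_j,z_0)$. Let $M$ be the component of $\widehat M$ containing it. Then $M$ is $G$-invariant and contains the whole part over $\Sigma$. By (M1), the formula
\begin{equation*}
 h(x,w,v,s)=(x,\tau(w),v,s)
\end{equation*}
defines an equivariant diffeomorphism of $M$.

\subsection{The obstruction}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
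(i) Choose distinct points $z_1,z_2,z_3\in S\setminus\{z_0\}$, and let $X$ and the homotopy $\tau_t$ be as in Lemma~\ref{lem:braid}(ii). The space $D_j\times S$ is obtained from $(\partial D_j\times S)\cup(D_j\times\{z_0\})$ by attaching a single cell, whose interior contains $(y_j,z_j)$. Retract each of these punctured cells to its boundary, and retract the exterior of $D$ radially to $\partial D$. This gives a retraction $\rho:X\to X_0$. In the coordinates of (M1), put
\begin{equation*}
 h_t(x,w,g,z)=g\cdot\Theta\bigl(x,\rho(\tau_t(w,z))\bigr)\,.
\end{equation*}
These maps are equivariant and fix all points over $\partial\Sigma$, so they extend by the identity to $M$. We have $h_0=\id$ and $h_1=h$.

(ii) Define $\iota_i:K\times S^1\to M$ by $\iota_i(x,\theta)=(x,c_i(\theta),1,z_0)$, again in the coordinates of (M1). Then $\iota_1=h\circ\iota_0$, and both images consist of free points. We claim that $\iota_0$ and $\iota_1$ are not homotopic in $E_r^*$.

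Write $T_{f(x)}W=(T_{f(x)}W)^G\oplus\nu_x$. By Lemma~\ref{lem:W} and the choice of $m$, there is an isomorphism of vector bundles $\nu^{\oplus(r+1)}\cong f^*\xi^{\oplus m}$. For $v\in\mathcal B_x$, let $\mu_x(v)\in\nu_x$ be the $\nu_x$-component of $\exp_{f(x)}^{-1}(v)$. Using a cut-off function, extend this to a smooth family of maps $\mu_x:W\to\nu_x$ which vanish near $v_0$. For $p=(x,w,v,s)\in M$ and $Y_1,\ldots,Y_r\in T_pM$, with components $Y_i^W\in T_vW$, set
\begin{equation*}
 \Xi(p,Y_1,\ldots,Y_r)=\Bigl(x,\;w,\;\bigl(\mu_x(v),\,d\mu_x(Y_1^W),\ldots,d\mu_x(Y_r^W)\bigr)\Bigr)\,.
\end{equation*}

Suppose that $w=y_j$ and that the last component vanishes. By (M2) we have $v\in\mathcal B_x$. The chart $\exp_{f(x)}^{-1}$ is equivariant, and in this chart $v$ and all $Y_i^W$ lie in the fixed subspace. Since $G$ acts trivially on $K\times\C\times\R$, the point $(p,Y_1,\ldots,Y_r)$ is then fixed by $G$. Consequently $\Xi$ restricts to a continuous map $E_r^*\to Q_K$. We have $\Xi\circ\iota_i=\bar c_i$, so the claim follows from Proposition~\ref{prop:K}.

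The free points form an open subset of $M$. Choose $\varepsilon$ below the injectivity radius of $M$, and so small that the $\varepsilon$-neighbourhood of the image of $\iota_1$ consists of free points. Suppose that $h'$ is as in (ii) and that $\sup_pd(h(p),h'(p))<\varepsilon$. Then $h'\circ\iota_0$ is homotopic to $\iota_1$ through free points, along shortest geodesics. In particular it avoids $M^H$. By Lemma~\ref{lem:isotropy}, it is also homotopic to $\iota_0$ in $E_r^*$. This contradicts the claim.
\end{proof}

The framework of~\cite{APO} assumes that $G$ is connected and acts semi-regularly. Because Theorem~\ref{thm:main} covers subgroups, these assumptions do not remove the obstruction.

\begin{corollary}\label{cor:semiregular}
For every $k$ there is a semi-regular action of $\SO(2)$ on a closed connected manifold for which compositions of equivariant NODEs of order at most $k$ are not universal.
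\end{corollary}
\begin{proof}
Take $G=\SO(2)\subset\C$ and $r=k$. Proposition~\ref{prop:K} remains true if $K$ is replaced by $K\times S^1$ and $f$ by its composite with the projection. Making all choices independent of the new coordinate, we see that Theorem~\ref{thm:main} holds for $h\times\id$ on $M\times S^1$, with trivial action on $S^1$.

Now let $\SO(2)$ act instead by $g(p,z)=(gp,g^2z)$. All stabilisers are contained in $H=\{\pm1\}$, so this action is semi-regular. The homotopy $h_t\times\id$ is still equivariant. The two actions agree on $H$, so Theorem~\ref{thm:main}(ii) applies to NODEs which are equivariant for the new action.
\end{proof}

\section{Augmentation and universality}\label{sec:universality}

We now show that universality is restored if either the order is allowed to grow with the dimension, or a tensor of rank two is included in the state.

\begin{theorem}\label{thm:universal}
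Let $h:M\to M$ be a smooth equivariant map which is equivariantly homotopic to the identity. Then $h$ is equal to an equivariant NODE, starting at rest, of each of the following kinds:
\begin{itemize}
\item[(a)] of any order $k\geq n+4$,
\item[(b)] of any order $k\geq5$, if the action has a single orbit type,
\item[(c)] on the bundle $TM^{\oplus3}\oplus(TM\otimes TM)$.
\end{itemize}
\end{theorem}

The proof uses general position in the following form.

\begin{lemma}\label{lem:avoid}
Let $\mathcal F$ be a Fr\'echet space, $Z$ a manifold, possibly with boundary, and $\Lambda:\mathcal F\to C^\infty(Z,\R^N)$ a continuous linear map. Let $Z'$ be the set of $z\in Z$ at which $\sigma\mapsto(\Lambda\sigma)(z)$ has rank greater than $\dim Z$. Then $\Lambda\sigma$ has no zero in $Z'$ for a residual set of $\sigma$.
\end{lemma}
\begin{proof}
Let $j=\dim Z+1$. The set $Z'$ is open. Cover it by countably many compact sets $Z''\subset Z'$, for each of which there are $\sigma_1,\ldots,\sigma_j\in\mathcal F$ and $j$ coordinates of $\R^N$ in which $\Lambda\sigma_1,\ldots,\Lambda\sigma_j$ form an invertible matrix near $Z''$. Having no zero on $Z''$ is an open condition on $\sigma$. It is also dense. Indeed, if $\Lambda(\sigma+\sum a_i\sigma_i)$ vanishes at $z\in Z''$, then $a\in\R^j$ is a given smooth function of $z$, so the set of such $a$ has measure zero.
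\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $E=TM^{\oplus r}\oplus(TM\otimes TM)^{\oplus s}$. The three cases correspond to
\begin{equation*}
 \text{(a) } r\geq n+3,\ s=0\,,\qquad\text{(b) } r\geq4,\ s=0\,,\qquad\text{(c) } r=3,\ s=1\,.
\end{equation*}
Choose a smooth equivariant homotopy $h_t$ with $h_1=h$ and $h_t=\id$ for small $t$. It suffices to lift $h_t$ to a smooth family of equivariant embeddings $U_t:M\to E$. Any lift of the identity is an embedding, so we can afterwards scale $U_t$ to the zero section near $t=0$ and apply Theorem~\ref{thm:criterion}.

An equivariant embedding of $M$ in a representation realises $E$ as a subbundle of $M\times\mathbb W$, for some representation $\mathbb W$. Write $U_t=(h_t,\sigma_t)$, where $\sigma$ belongs to the Fr\'echet space $\mathcal F$ of smooth equivariant maps $M\times[0,1]\to\mathbb W$ with $\sigma_t(p)\in E_{h_t(p)}$.

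Consider a point $(p,t)$, and put $H=G_p$ and $q=h_t(p)$. Let $C$ be the component of $M^H$ containing $p$, and let $d=\dim C$. The path from $p$ to $q$ given by the homotopy lies in $M^H$, so $q\in C$. In particular, $V=T_qM$ is isomorphic to $T_pM$ as a representation of $H$, and $\dim V^H=d$.

By the slice theorem, elements of $\mathcal F$ supported near the orbit of $p$ take every value in $E_q^H$ at $(p,t)$. Among those which vanish on the orbit, every $H$-linear map $T_pM/T_p(Gp)\to E_q$ occurs as the derivative at $p$. We now use Lemma~\ref{lem:avoid} to exclude three ways in which $U_t$ can fail to be an embedding. Up to the action of $G$, only countably many applications are needed, so Baire's theorem gives a $\sigma$ for which all of them succeed.

\emph{Stabilisers.} Suppose that $U_t(p)$ has stabiliser $H'\supsetneq H$. Then $H'$ fixes $q$, which is impossible in case (b). In the other cases let $d'=\dim V^{H'}$. We have $d'<d$, since otherwise the component of $M^{H'}$ through $q$ would be all of $C$, and $H'$ would fix $p$.

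Take $Z=C\times[0,1]$, and let $\Lambda\sigma$ be $\sigma$ modulo $\mathbb W^{H'}$. It vanishes at $(p,t)$, where the rank is $\dim E_q^H-\dim E_q^{H'}$. The subspace $V^{H'}\otimes V^H$ of $(V\otimes V)^H$ meets $(V\otimes V)^{H'}$ exactly in $V^{H'}\otimes V^{H'}$. The rank is therefore at least
\begin{equation}\label{eq:count}
 (r+sd')(d-d')\,.
\end{equation}
In case (a) this is at least $n+3$. In case (c) it is at least $(d-d')+2+d'=d+2$. Both exceed $\dim Z=d+1$, so we may assume that $U_t$ preserves stabilisers. It then embeds every orbit.

\emph{Injectivity.} Suppose that $U_t(p)=U_t(p')$ with $p\neq p'$. By the previous step, $G_{p'}=H$ and the two points lie on different orbits. Both belong to the component $C$ of $M^H$ through $q$, so $d\geq1$. Take $Z=C\times C\times[0,1]$ and $\Lambda\sigma=\sigma_t(p)-\sigma_t(p')$. The rank at the point in question is at least $\dim E_q^H\geq rd+sd^2$. In all three cases this is at least $4d$, which exceeds $\dim Z=2d+1$. So we may assume that every $U_t$ is injective.

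\emph{Immersion.} Suppose that $dU_t$ has a non-zero kernel at $p$. The kernel is $H$-invariant and meets $T_p(Gp)$ trivially. It therefore contains the image of an $H$-linear injection $\lambda:Y\to T_pM$, with $Y$ irreducible, which remains injective modulo $T_p(Gp)$. Let $m_Y=\dim\Hom_H(Y,V)\geq1$.

Take for $Z$ the product of $[0,1]$ with the unit sphere bundle of $\Hom_H(Y,TM|_C)$, and let $\Lambda\sigma=d\sigma_t\circ\lambda$. Then $\dim Z=d+m_Y$, and the rank at the point in question is at least
\begin{equation*}
 \dim\Hom_H(Y,E_q)\geq(r+sd)\,m_Y\,,
\end{equation*}
because $V\otimes V$ contains $V^H\otimes V$. This exceeds $d+m_Y$ in cases (a) and (c). In case (b), $H$ acts trivially on $T_pM/T_p(Gp)$. Then $Y$ is trivial and $m_Y=d$, so the inequality holds again.

Thus every $U_t$ is an injective immersion of a compact manifold, and hence an embedding.
\end{proof}

\begin{corollary}\label{cor:closure}
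The uniform closure of each class of models in Theorem~\ref{thm:universal} is the set of continuous equivariant maps which are equivariantly homotopic to the identity.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:homotopy} and Theorem~\ref{thm:universal} with smooth equivariant approximation.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
For a compact Lie group $G$, there is an order $k$ such that equivariant NODEs of order $k$ are universal on every closed connected $G$-manifold if and only if $G$ is trivial.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:universal}(b) if $G$ is trivial, and Theorem~\ref{thm:main} otherwise.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:universal}(b) for the trivial group, the diffeomorphism in Theorem~\ref{thm:main} is always a non-equivariant NODE of order five. Requiring the dynamics to share the symmetry of the target can therefore raise the necessary order by an arbitrary amount.
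\end{remark}

\begin{remark}
The count~\eqref{eq:count} explains the role of the tensor channel. Near a fixed set of small codimension, a vector channel contributes only a few directions which break the symmetry. A rank-two tensor contains the linear maps from the tangent space of the fixed set to its normal space, and their dimension grows with that of the fixed set.
\end{remark}

\section{Conclusion}

Let $k(n)$ be the least order which is universal for all compact group actions on closed connected manifolds of dimension at most $n$. We have shown that
\begin{equation*}
 k(n)\leq n+4\qquad\text{and}\qquad k(n)\to\infty\,.
\end{equation*}
The divergence already occurs for the group with two elements, and for semi-regular actions of $\SO(2)$. Differential invariants of a fixed order therefore cannot give an augmentation which works for every geometry. Such an augmentation does exist for compact groups, on the equivariant homotopy class of the identity, once a tensor of rank two is part of the state.

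Our arguments leave several questions unanswered. Lemma~\ref{lem:finite} rests on compactness and gives no upper bound on the dimension of the counterexamples, so we do not know how fast $k(n)$ grows. We have not tried to optimise the constants in Theorem~\ref{thm:universal}, and Theorem~\ref{thm:criterion} does not characterise the maps of order two. Finally, our positive results use time-dependent vector fields and compact groups. It would be interesting to know whether a fixed tensor bundle also suffices for non-compact groups, where there may be no invariant metric.

\end{document}
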